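\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\idx}{idx}
\newcommand{\od}{\stackrel{\mathrm{def}}{=}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sh}{\widehat{\sigma}}

\begin{document}

\noindent{\Large\bf Fixed points of competitive threshold-linear networks\\[2pt]
from one linear system}

\medskip
\noindent Claude. Autonomous unpublished manuscript
\vspace{.25in}

\noindent{\bf Abstract.}
Curto, Geneson and Morrison characterized the fixed point supports of a competitive, nondegenerate threshold-linear network (TLN) in two ways: by the signs of certain determinants and, for uniform inputs, by a relation called {\it domination}. We give a short, self-contained proof of both theorems. The determinants attached to active and inactive neurons are all Cramer numerators of a single linear system, and the domination criterion for a permitted motif is the image of the sign criterion under an invertible matrix. The same proof extends domination to arbitrary positive inputs. Separately, we reprove their rules for nondegenerate combinatorial TLNs on disjoint, clique and cyclic unions, including the index formulas, without induction or the parity theorem.

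\tableofcontents

\section{Introduction}

In a threshold-linear network (TLN), the firing rates $x_1,\ldots,x_n$ of $n$ neurons evolve according to
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt} = -x_i + \Bigl[\sum_{j=1}^n W_{ij}x_j+b_i\Bigr]_+, \qquad i=1,\ldots,n.
\end{equation}
Here $W$ is a real matrix of connection strengths, $b$ is a constant external input, and $[t]_+=\max\{t,0\}$. The network $(W,b)$ is {\it competitive} if $W_{ij}\le 0$, $W_{ii}=0$ and $b_i\ge 0$ for all $i,j$. A basic problem is to decide which sets of neurons $\sigma$ can be the active set, or {\it support}, of a fixed point.

Early work on this problem dealt mostly with stable fixed points and symmetric $W$ \cite{HSS,pattern}. Without symmetry there can be limit cycles and chaos, and unstable fixed points become important \cite{diversity}. The main results of Curto, Geneson and Morrison \cite{CGM} describe all the fixed point supports of a competitive, nondegenerate TLN. Their {\it sign conditions} theorem uses the signs of $n$ determinants $s_i^\sigma$. Their {\it general domination} theorem, for uniform inputs, uses only the absolute values $|s_i^\sigma|$. These two theorems are the starting point for a large collection of rules relating fixed points to connectivity \cite{CGM,robust,sequential,notices}.

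The proof in \cite{CGM} treats active and inactive neurons differently. It applies Cramer's rule for $i\in\sigma$, and proves a separate identity by Laplace expansion for $i\notin\sigma$. Domination then takes three further lemmas. The other derivation of the sign conditions known to us is due to Curto, Langdon and Morrison \cite{geometry}. It passes to an arrangement of $2n+1$ hyperplanes and uses the relation between the cocircuits and the chirotope of an oriented matroid.

In this paper, we obtain both theorems from the $n\times n$ system
$$(I-WD)\,y=b,$$
where $D$ is the coordinate projection onto $\sigma$. There are two observations. First, the $i$th Cramer numerator of this system is $s_i^\sigma$ for {\it every} neuron $i$, so inactive neurons need no argument of their own. Second, the absence of domination within $\sigma$ says that $|y|$ is proportional to $y$ on $\sigma$, which is the sign condition again. Our version of the sign conditions (Theorem~\ref{thm:sign}) assumes only that the network is competitive and that one principal minor is nonzero. Our version of domination (Theorem~\ref{thm:dom}) assumes also that the $s_i^\sigma$ are nonzero and that the inputs are positive, but the inputs need not be equal.

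The system itself is not new. Its unknowns are the net inputs $y=Wx+b$, a standard change of variables for rate models \cite{MF}. The matrices $I-WD$ are, up to column signs, the complementary matrices of linear complementarity theory \cite{CPS}, and such systems are routinely solved to list the fixed points of piecewise-linear networks (see, e.g., \cite{Pals}). The fact that $s_i^\sigma$ is proportional to the net input, and the use of the nonnegativity of $I-W$ to fix an overall sign, both come from \cite{CGM}. Our contribution is the shorter derivation.

Section~\ref{sec:tln} contains the entire proof of the two characterizations. Section~\ref{sec:unions} is independent of that proof. There we use net inputs once more, to give a direct proof of the theorems of \cite{CGM} on disjoint, clique and cyclic unions.

\section{Fixed points of TLNs}\label{sec:tln}

\subsection{Background and notation}

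We follow the terminology of \cite{CGM}. A {\it fixed point} of \eqref{eq:tln} is a vector $x$ with $x=[Wx+b]_+$, and its {\it support} is $\{i\mid x_i>0\}$. The set of all such supports is $\FP(W,b)$. For $\sigma\subseteq[n]\od\{1,\ldots,n\}$, we write $W_\sigma$ and $b_\sigma$ for the principal submatrix and the subvector indexed by $\sigma$. Inequalities, absolute values and $[\,\cdot\,]_+$ act on vectors entrywise, and $\one$ is the all-ones vector.

\begin{definition}[permitted motifs and index]
A nonempty $\sigma\subseteq[n]$ is a {\it permitted motif} if $\sigma\in\FP(W_\sigma,b_\sigma)$. Its {\it index} is $\idx(\sigma)\od\sgn\det(I-W_\sigma)$.
\end{definition}

Let $(A_i;b)$ denote the matrix $A$ with the column indexed by $i$ replaced by $b$. Cramer's rule states that if $\det A\ne0$, then the unique solution of $Ay=b$ is $y_i=\det(A_i;b)/\det A$. The determinants of interest are
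$$s_i^\sigma\od\det\bigl((I-W_{\sigma\cup\{i\}})_i;\,b_{\sigma\cup\{i\}}\bigr),\qquad i\in[n].$$
A network with $b>0$ is {\it nondegenerate} if all the $\det(I-W_\sigma)$ and all the $s_i^\sigma$ are nonzero. The definition in \cite{CGM} also allows some zero inputs, but always requires $\det(I-W_\sigma)\neq0$.

\subsection{Sign conditions}

We state the first characterization using products, so that it remains valid when some $s_i^\sigma$ vanish.

\begin{theorem}[sign conditions]\label{thm:sign}
Let $(W,b)$ be a competitive TLN, and let $\sigma\subseteq[n]$ be nonempty with $\det(I-W_\sigma)\ne0$. Then
\begin{align*}
\sigma\text{ is a permitted motif}\;\;&\Leftrightarrow\;\; s_i^\sigma s_j^\sigma>0\ \text{ for all } i,j\in\sigma,\\
\sigma\in\FP(W,b)\;\;&\Leftrightarrow\;\; s_i^\sigma s_j^\sigma>0\ \text{ and }\ s_i^\sigma s_k^\sigma\le0\ \text{ for all } i,j\in\sigma,\ k\notin\sigma.
\end{align*}
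If $\sigma$ is permitted, then $\sgn s_i^\sigma=\idx(\sigma)$ for all $i\in\sigma$.
\end{theorem}

For $\sigma=[n]$, only the inequalities involving $k$ are vacuous. When no $s_i^\sigma$ vanishes, as is assumed in \cite{CGM}, the two conditions take their original forms, $\sgn s_i^\sigma=\sgn s_j^\sigma$ and $\sgn s_i^\sigma=\sgn s_j^\sigma=-\sgn s_k^\sigma$.

Both characterizations rest on the following lemma.

\begin{lemma}[net inputs]\label{lem:y}
Let $\sigma$ be nonempty with $\Delta\od\det(I-W_\sigma)\ne0$. Let $D$ be the diagonal matrix with $D_{ii}=1$ for $i\in\sigma$ and $D_{ii}=0$ otherwise. Then the vector $y\in\RR^n$ with entries $y_i\od s_i^\sigma/\Delta$ is the unique solution of
\begin{equation}\label{eq:y}
y=WDy+b.
\end{equation}
Moreover, $\sigma\in\FP(W,b)$ if and only if $y$ is positive exactly on $\sigma$, and $\sigma$ is permitted if and only if $y_\sigma>0$.
\end{lemma}

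\begin{proof}
The $j$th column of $M=I-WD$ is that of $I-W$ if $j\in\sigma$, and is the unit vector $e_j$ otherwise. When the $j$th column of a matrix is $e_j$, deleting row and column $j$ does not change the determinant. Deleting all $j\notin\sigma$ from $M$ gives $\det M=\Delta$. Deleting all $j\notin\sigma\cup\{i\}$ from $(M_i;b)$ gives $\det(M_i;b)=s_i^\sigma$; since column $i$ has been overwritten, it does not matter whether $i\in\sigma$. The first claim is now Cramer's rule.

If $x$ is a fixed point with support $\sigma$, then $v=Wx+b$ is positive exactly on $\sigma$ and $x=Dv$. So $v$ solves \eqref{eq:y}, and $v=y$. Conversely, if $y$ is positive exactly on $\sigma$, then $x=Dy$ has support $\sigma$ and satisfies $x=[y]_+=[Wx+b]_+$. The last claim is the same equivalence for $(W_\sigma,b_\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign} (sign conditions)]
The rows of \eqref{eq:y} indexed by $\sigma$ read
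\begin{equation}\label{eq:ysigma}
b_\sigma=(I-W_\sigma)\,y_\sigma .
\end{equation}
Since $W\le0$, having $y_\sigma<0$ would force $b_\sigma\le y_\sigma<0$, which is impossible. Now $s_i^\sigma s_j^\sigma=\Delta^2y_iy_j$, so these products are positive for all $i,j\in\sigma$ exactly when $y_\sigma>0$. In that case, for $i\in\sigma$ we have $\sgn s_i^\sigma=\sgn\Delta$, and $s_i^\sigma s_k^\sigma\le0$ if and only if $y_k\le0$. All the claims follow from Lemma~\ref{lem:y}.
\end{proof}

\subsection{Domination}

The second characterization compares the sums
$$w_j^\sigma\od\sum_{i\in\sigma}(W-I)_{ji}\,|s_i^\sigma|,\qquad j\in[n].$$

\begin{definition}[domination]
Suppose $b>0$. We say that $j$ {\it dominates} $k$ with respect to $\sigma$, written $j>_\sigma k$, if $w_j^\sigma/b_j>w_k^\sigma/b_k$. We call $\sigma$ {\it domination-free} if $w_j^\sigma/b_j$ is the same for all $j\in\sigma$.
\end{definition}

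For a uniform input $b=\theta\one$, the denominators cancel and this is the definition in \cite{CGM}. Their theorem is thus the case $b=\theta\one$ of the following.

\begin{theorem}[general domination]\label{thm:dom}
Let $(W,b)$ be a competitive TLN with $b>0$. Let $\sigma\subseteq[n]$ be nonempty, with $\det(I-W_\sigma)\ne0$ and $s_i^\sigma\ne0$ for all $i\in[n]$. Then
$$\sigma\text{ is a permitted motif}\;\;\Leftrightarrow\;\;\sigma\text{ is domination-free}.$$
A permitted $\sigma$ belongs to $\FP(W,b)$ if and only if each $k\notin\sigma$ is dominated by some $j\in\sigma$.
\end{theorem}

\begin{proof}
In the notation of Lemma~\ref{lem:y}, the vector $w=(w_j^\sigma)_{j\in[n]}$ is $|\Delta|\,(W-I)D|y|$. In particular,
$$w_\sigma=-|\Delta|\,(I-W_\sigma)\,|y_\sigma|.$$
Compare this with \eqref{eq:ysigma}. Since $I-W_\sigma$ is invertible, $w_\sigma$ is a multiple of $b_\sigma$ if and only if $|y_\sigma|$ is a multiple of $y_\sigma$. The former says that $\sigma$ is domination-free. The latter says that the nonzero numbers $y_i$, $i\in\sigma$, have the same sign, which by Theorem~\ref{thm:sign} means that $\sigma$ is permitted.

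If $\sigma$ is permitted, then $D|y|=Dy$, and \eqref{eq:y} gives $w=|\Delta|\,(y-Dy-b)$. Hence
$$\frac{w_k^\sigma}{b_k}-\frac{w_j^\sigma}{b_j}=\frac{|\Delta|\,y_k}{b_k}\qquad\text{for } j\in\sigma,\ k\notin\sigma .$$
So $j>_\sigma k$ if and only if $y_k<0$. Since $y_k\ne0$, Lemma~\ref{lem:y} completes the proof.
\end{proof}

The next example shows all of these quantities for a network with nonuniform inputs.

\begin{example}
Let $\sigma=\{1,2\}$ and
$$W=\begin{pmatrix}0&-2&-1\\-2&0&-1\\-1&-2&0\end{pmatrix},\quad
b=\begin{pmatrix}4\\5\\3\end{pmatrix},\quad\text{so that}\quad
I-WD=\begin{pmatrix}1&2&0\\2&1&0\\1&2&1\end{pmatrix}.$$
Then $\Delta=-3$ and $y=(2,1,-1)$, so $(2,1,0)$ is a fixed point. The determinants are $(s_1^\sigma,s_2^\sigma,s_3^\sigma)=\Delta y=(-6,-3,3)$, which satisfy the sign conditions. The ratios $w_j^\sigma/b_j$ are $-3,-3,-4$, so $\sigma$ is domination-free and both of its neurons dominate neuron $3$.
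\end{example}

\section{Building block rules for CTLNs}\label{sec:unions}

\subsection{Disjoint, clique and cyclic unions}

A simple directed graph $G$ on $[n]$ defines a {\it combinatorial threshold-linear network} (CTLN) \cite{diversity}. It has $b=\theta\one$, $W_{ii}=0$ and, for $i\neq j$,
$$W_{ij}=\begin{cases}-1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{if } j\not\to i.\end{cases}$$
We fix parameters in the {\it legal range} $\theta>0$, $\delta>0$, $0<\varepsilon<\delta/(\delta+1)$, and write $\FP(G)$ for $\FP(W,b)$. The empty set is never in $\FP(G)$.

\begin{definition}[composite graphs \cite{CGM}]
Let $\tau_1,\ldots,\tau_N$ be a partition of $[n]$ into $N\ge2$ nonempty sets, and let $\widehat G$ be a graph on $[N]$. Suppose that for all $a\ne c$, $i\in\tau_a$ and $j\in\tau_c$, we have $j\to i$ in $G$ if and only if $c\to a$ in $\widehat G$. Then $G$ is a {\it composite graph} with {\it skeleton} $\widehat G$ and {\it components} $G_a=G|_{\tau_a}$. It is a {\it disjoint union} if $\widehat G$ has no edges, a {\it clique union} if $\widehat G$ has all edges, and a {\it cyclic union} if $\widehat G$ is the cycle $1\to2\to\cdots\to N\to1$.
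\end{definition}

For $\sigma\subseteq[n]$, put $\sigma_a\od\sigma\cap\tau_a$ and $\sh\od\{a\mid\sigma_a\ne\emptyset\}$.

\begin{theorem}[unions]\label{thm:unions}
Let $G$ be a composite graph whose CTLN is nondegenerate, and let $\sigma\subseteq[n]$ be nonempty.
\begin{itemize}
\item[(a)] If $G$ is a disjoint union, then $\sigma\in\FP(G)$ if and only if $\sigma_a\in\FP(G_a)$ for all $a\in\sh$. In this case $\idx(\sigma)=(-1)^{|\sh|-1}\prod_{a\in\sh}\idx(\sigma_a)$.
\item[(b)] If $G$ is a clique union or a cyclic union, then $\sigma\in\FP(G)$ if and only if $\sigma_a\in\FP(G_a)$ for all $a\in[N]$. In this case $\idx(\sigma)=\prod_{a=1}^N\idx(\sigma_a)$.
\end{itemize}
\end{theorem}

In \cite{CGM}, these results are proved by factoring the $s_i^\sigma$. The cyclic case also uses graphical domination, induction on $n$, and the parity theorem, which says that the indices of all fixed points sum to $1$. We instead note that each component receives a uniform net input from the others, and collapse it to one variable. A quotient of this kind, for components that are cliques, appears in \cite[Lemma 2.2]{Liu}. We also split off a multiple of $\one\one^T$, as in \cite{pattern} and \cite[Lemma 2.1]{Geneson}, and reprove along the way the bound on total activity from \cite{CGM}.

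\begin{lemma}[reduction to the skeleton]\label{lem:skeleton}
Let $G$ be a composite graph whose CTLN is nondegenerate, and let $\sigma$ be nonempty. For $\sigma\in\FP(G)$, it is necessary that $\sigma_a\in\FP(G_a)$ for all $a\in\sh$. If this condition holds, there are $q_1,\ldots,q_N\in(0,1)$ such that $\sigma\in\FP(G)$ if and only if some $u\in\RR^N_{\ge0}$ with support $\sh$ satisfies
\begin{equation}\label{eq:K}
(Ku)_a\od q_au_a+\sum_{c\to a}u_c\le1\quad\text{for all } a,\ \text{ with equality for } a\in\sh.
\end{equation}
In that case, $\idx(\sigma)=(-1)^{|\sh|-1}\,\sgn(\det K_{\sh})\prod_{a\in\sh}\idx(\sigma_a)$.
\end{lemma}

\begin{proof}
For $a\ne c$, let $R_{ac}$ be the common value of $-W_{ij}$ for $i\in\tau_a$, $j\in\tau_c$. Given $x\ge0$ with support $\sigma$, put $m_a=\sum_{i\in\tau_a}x_i$ and $\theta_a=\theta-\sum_{c\ne a}R_{ac}m_c$. Then $x$ is a fixed point if and only if each $x_{\tau_a}$ is a fixed point of $(W_{\tau_a},\theta_a\one)$. For $\theta_a\le0$, that network has the single fixed point $0$. For $\theta_a>0$, its fixed points are $\theta_a$ times those of $(W_{\tau_a},\one)$, which are nonzero. This proves the necessary condition.

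Assume the condition, and for $a\in\sh$ let $z^a$ be the fixed point of $(W_{\tau_a},\one)$ with support $\sigma_a$. It is unique because $I-W_{\sigma_a}$ is invertible. Set $R_{aa}=1/\one^Tz^a$ for $a\in\sh$, and $R_{aa}=1$ otherwise. By the previous paragraph, the fixed points with support $\sigma$ are the vectors with $x_{\tau_a}=R_{aa}m_az^a$ for $a\in\sh$ and zeros elsewhere, where $m\ge0$ has support $\sh$ and
\begin{equation}\label{eq:R}
(Rm)_a\ge\theta\quad\text{for all } a,\ \text{ with equality for } a\in\sh.
\end{equation}
For $i\in\sigma_a$, divide the equation $1=z^a_i-\sum_{j\in\tau_a} W_{ij}z^a_j$ by $\one^Tz^a$. This writes $R_{aa}$ as a weighted average of $1$, $1-\varepsilon$ and $1+\delta$, with positive weight on $1$. So $1-\varepsilon<R_{aa}<1+\delta$ for all $a$, and
$$R=(1+\delta)\one\one^T-(\varepsilon+\delta)K,\qquad\text{where } q_a=\frac{1+\delta-R_{aa}}{\varepsilon+\delta}\in(0,1).$$
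The smallest entries of $Rm$ thus occur in the same positions as the largest entries of $Km$. Both extreme values are positive, so solutions of \eqref{eq:R} and \eqref{eq:K} correspond under positive rescaling.

For the index, restrict $R$, $K$ and $u$ to $\sh$, and let $\Lambda$ be the diagonal part of $R$. Then $I-W_\sigma=B+U(R-\Lambda)U^T$, where $B$ is block diagonal with blocks $I-W_{\sigma_a}$ and the columns of $U$ are the indicator vectors of the $\sigma_a$. Since $U^TB^{-1}U=\Lambda^{-1}$, the identity $\det(I+XY)=\det(I+YX)$ gives
$$\det(I-W_\sigma)=\det B\,\det\bigl(I+\Lambda^{-1}(R-\Lambda)\bigr)=\det B\,\det R/\det\Lambda.$$
Finally, $Ku=\one$ gives $R=K\bigl((1+\delta)u\one^T-(\varepsilon+\delta)I\bigr)$. The second factor acts as $-(\varepsilon+\delta)$ on $\one^\perp$. It also has the eigenvector $u$, whose eigenvalue $t$ is positive because $t\one=Ru>0$. Hence $\sgn\det R=(-1)^{|\sh|-1}\sgn\det K$, and the index formula follows.
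\end{proof}

\subsection{Proof of Theorem~\ref{thm:unions} (unions)}

\begin{proof}
By Lemma~\ref{lem:skeleton}, it suffices to find, for arbitrary $q_a\in(0,1)$, the nonempty supports of solutions of \eqref{eq:K} and the sign of $\det K_{\sh}$.

{\it Disjoint union.} Every nonempty $\sh$ occurs, with $u_a=1/q_a$ for $a\in\sh$. Also $\det K_{\sh}=\prod_{a\in\sh}q_a>0$.

{\it Clique union.} Here $(Ku)_a=\one^Tu-(1-q_a)u_a$. Equality at one $a\in\sh$ gives $\one^Tu>1$, and the inequalities then force $u>0$. Conversely, let $S=\sum_a(1-q_a)^{-1}>1$. Then $u_a=(1-q_a)^{-1}/(S-1)$ is a positive solution. The determinant $\det K=(1-S)\prod_a(q_a-1)$ has sign $(-1)^{N-1}$.

{\it Cyclic union.} Here $(Ku)_a=q_au_a+u_{a-1}$, with indices modulo $N$. The inequalities give $u\le\one$, so $u_a>0$ implies $u_{a-1}=1-q_au_a>0$. Thus $\sh=[N]$. Conversely, each $f_a(t)=1-q_at$ maps $[0,1]$ into $(0,1]$, so $f_1\circ\cdots\circ f_N$ has a fixed point $u_N\in(0,1]$. Setting $u_{a-1}=f_a(u_a)$ for $a=N,\ldots,2$ gives a positive solution. The determinant $\det K=\prod_aq_a+(-1)^{N-1}$ again has sign $(-1)^{N-1}$.
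\end{proof}

One might hope to replace these three checks by the single hypothesis that the skeleton is a permitted motif. This was conjectured in Section~5.1 of the August 2018 version of \cite{CGM}, but it fails throughout the legal range.

\begin{example}
Let $\widehat G$ have all bidirectional edges between $\{1,3\}$ and $\{2,4\}$, together with $1\to5$ and $2\to5$. Let $G_1$ and $G_2$ be edgeless graphs on two nodes, and let the other components be single nodes. Each of these graphs has constant in-degree, so its matrix $I-W$ has constant row sums and its CTLN has a constant positive fixed point. The skeleton and the components are therefore permitted.

The composite graph consists of two edgeless triples, joined by all bidirectional edges, and a sink $v$ that receives two edges from each triple. Put $q=\delta/(\varepsilon+\delta)<1$. At a fixed point of full support, $(I-W)x=\theta\one$ implies that $qx_i+\sum_{j\to i}x_j$ is independent of $i$. So $x$ takes constant values $\alpha,\beta$ on the two triples, and $q\alpha+3\beta=q\beta+3\alpha$ gives $\alpha=\beta$. Then $qx_v+4\alpha=(q+3)\alpha$, so $x_v<0$, a contradiction. The composite graph is not permitted.
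\end{example}

\section{Discussion}

The two characterizations of \cite{CGM} are two ways of reading the vector $y$ of net inputs. The determinants $s_i^\sigma$ are the entries of $\Delta y$, and for a permitted motif the sums $w_j^\sigma$ are the entries of $|\Delta|(y-Dy-b)$. Competitiveness is used only once in Section~\ref{sec:tln}, to exclude $y_\sigma<0$. Lemma~\ref{lem:y} therefore holds for all real $W$ and $b$ with $\det(I-W_\sigma)\ne0$, and outside the competitive case one must simply keep track of the sign of $\Delta$ as well.

Lemma~\ref{lem:skeleton} shows that a component fixed point affects the rest of a composite graph through a single number $q_a\in(0,1)$. For edgeless graphs, cliques and cycles, the supports of the solutions of \eqref{eq:K} do not depend on these numbers. Any other skeleton with this property yields a rule like Theorem~\ref{thm:unions}, and it would be useful to have a graph-theoretic description of such skeletons.

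\end{document}
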